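# Crossing Dependencies Determine the Attention Cost of Divide-and-Conquer Prompting on Black-Box Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer (DaC) prompting can shorten the contexts in which a language model decodes, and this benefit has been attributed to parallel sub-tasks. We determine the benefit for every task in a black-box model. A task is a graph of $N$ sub-tasks with bounded in-degree. Solving a sub-task requires solutions to its prerequisites and yields a fresh random string of $b\ge C\log N$ bits. A strategy manages a stack of contexts, and each token costs the length of the context it enters.

We prove that the optimal cost is $\Theta(b^2\kappa)$, where $\kappa$ is the least value, over all schedules of the task, of the number of steps plus the number of **crossing pairs of dependencies**. A binary recursion with sequential sub-calls attains this bound. The lower bound allows unlimited computation, adaptive recursion, erasure, recomputation and arbitrary encodings.

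In this model, parallel sub-tasks are neither necessary nor sufficient for a saving. A fully sequential task has $\kappa=N$, and a dynamic programming table has $\kappa=\Theta(N\log N)$. A task with only $O(\log N)$ parallel layers has $\kappa=\Theta(N^2)$, so on it no strategy beats Chain-of-Thought by more than a constant factor.

## 1 Introduction

Large language models (LLMs) solve long problems by writing out intermediate steps. Under Chain-of-Thought (CoT) prompting (Wei et al., 2022), all steps share one context, so the work done by attention grows quadratically with their number. Divide-and-conquer prompting instead gives each sub-problem a fresh context. The contexts become shorter, but everything a sub-problem needs must be written into its prompt, and everything it contributes must be written back.

Zhang et al. (2024) asked on which tasks this exchange pays off. They observed that CoT can imitate DaC, so that expressive power does not explain the difference, and proposed the *decoding context window* as the quantity to study. They computed its average for independent sub-tasks and recommended DaC for tasks with many such sub-tasks. Their calculation leaves out dependencies and the tokens that carry results between contexts.

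Later work makes this omission important. Yang et al. (2026) prove that recursion can make the largest context exponentially smaller when the number of tokens is unrestricted. Yet Motwani et al. (2026) report that recursive models struggle on problems with graph-structured dependencies. To our knowledge, no existing result says what recursion saves on a general dependency graph once every token is paid for. We study two questions:

1. **RQ1: What is the least attention cost at which a recursive strategy can solve a given task?**
2. **RQ2: Are parallel sub-tasks what makes DaC cheaper than CoT?**

We answer both for tasks of bounded in-degree whose sub-tasks are solved by a black-box sampler, with solutions of at least logarithmic length. Write the steps of a solution on a line. Draw an arc from each result to its first use, and from each use to the next. Nested arcs cost little, however long they are, because a result can wait in a suspended context. Crossing arcs force two results to share a context.

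Our main theorem says that this is the only obstacle. Up to constant factors, the optimal cost is the number of steps plus the number of crossings in the best schedule, times the squared length of a solution. The upper bound rests on a new geometric fact: every arc diagram can be split recursively so that the *squares* of the cut sizes sum to a constant times its size plus its number of crossings. The lower bound holds for every policy, so it applies to every model and every choice of prompts. We then evaluate the formula on three tasks, which gives a negative answer to RQ2.

## 2 Related Work

### 2.1 Expressive Power and Cost of Prompting Strategies

Feng et al. (2023) and Merrill and Sabharwal (2024) describe what Transformers can compute with CoT. Decomposed Prompting (Khot et al., 2023) allows recursive sub-calls, and PENCIL (Yang et al., 2025) erases finished reasoning. Yang et al. (2026) show that recursion with contexts of length $O(S)$, for $S$ at least the input length, simulates time $2^{O(S)}$. We adopt their call and return rules and add free erasure.

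On the cost side, Tomlinson et al. (2026) bound CoT length for three problems. Rizvi-Martel et al. (2025) bound multi-agent communication for three task families. Zhao et al. (2026) study traffic between a context and an external memory. Xu et al. (2025) weigh long contexts against hand-over losses for chunked inputs, and Anchan and Sen (2026) do so for chains of steps. Our result gives matching bounds for every bounded in-degree graph.

### 2.2 Pebbling and Convex Drawings

Our cost is a form of cumulative memory (Alwen and Serbinenko, 2015) in which the stack is free. Pippenger (1981) studied pebbling with a free stack under the measures of time and peak space. The compression argument in Lemma A.1 adapts a method of Dwork et al. (2005) and Alwen and Serbinenko (2015). Our case studies use the disjoint-path technique of Hong and Kung (1981) and the classical idea that highly connected layers force recomputation (Lengauer and Tarjan, 1982).

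The parameter $\kappa$ is a variant of the convex crossing number that respects precedence and allows recomputation. Relations between crossings and squared cut sizes, with logarithmic losses, go back to Bhatt and Leighton (1984). Shahrokhi et al. (2004) obtain the order $N\log N$ for convex drawings of grids, where each vertex appears once.

The closest results to our Lemma 4.3 control a maximum. Firman et al. (2024) bound the largest cut of a triangulation by the largest number of crossings on an edge. Hickingbotham et al. (2022) relate treewidth to the depth of a circular drawing. We need a sum of squares, with no logarithmic loss. Our proof combines the packing argument for line arrangements (Welzl, 1992) with a net in the style of a Whitney decomposition.

## 3 Preliminary of Divide-and-Conquer Prompting

Fix an integer $\Delta\ge1$ and a finite alphabet $\Sigma$ containing $0$, $1$ and a few delimiters. All constants depend only on $\Delta$ and $|\Sigma|$. Logarithms are in base 2.

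**Definition 1 (Task and solver).** A *task* is a directed acyclic graph $G$ on $N\ge2$ *sub-tasks*, with in-degree at most $\Delta$ and a single sink, the *target*. A query to the *solver* names a sub-task $v$ and lists one string for each parent of $v$. It is *valid* if each listed string was earlier issued for that parent. On a valid query, the solver issues for $v$ a fresh uniform string in $\{0,1\}^b$, called a *solution*. This event is an *execution* of $v$. On any other query the solver replies with one error token.

The solver stands for one sampled reasoning step or tool call. A source can be queried at any time, which models access to the input.

**Definition 2 (Strategy).** A strategy works on a stack of contexts, starting from one empty context. Its policy is an arbitrary function of the top context and fresh random coins, and may depend on $G$ and $b$. Each move is one of the following.

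- **Write** appends a token.
- **Erase** deletes any nonempty set of tokens.
- **Ask** sends a suffix to the solver and appends the reply.
- **Call** removes a nonempty suffix, the *prompt*, and pushes it as a new context.
- **Return** pops the context and appends one of its suffixes, the *answer*, to the context below.

The run ends when the bottom context returns. It *succeeds* if it ends and has executed the target.

CoT is the case with no erasure and no calls. The definition also covers summarization and the recursive models of Yang et al. (2026). It covers both solvers of Zhang et al. (2024) by letting one context do the decomposition and the merge.

**Definition 3 (Attention cost).** A token that enters a context and makes its length $p$ has *price* $p$. The cost $A(\pi)$ of a run $\pi$ is the sum of all prices. We write $A_{\ge\ell}(\pi)$ for the sum of those prices that are at least $\ell$.

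The price is the decoding context window of Zhang et al. (2024), plus one. We use the total because an average can be lowered by adding useless short calls.

**Definition 4 (Schedule and crossings).** A *schedule* $\sigma$ is a sequence of executions $1,\dots,T$, each labelled by a sub-task, in which the target occurs. Labels may repeat. An execution of $v$ *points to* one earlier execution of each parent of $v$.

If $t_1<\dots<t_k$ are the executions that point to $t_0$, then the solution of $t_0$ is carried by the *arcs* $(t_0,t_1),\dots,(t_{k-1},t_k)$. Arcs $(p,q)$ and $(p',q')$ *cross* if $p<p'<q<q'$. Let $X(\sigma)$ be the number of crossing pairs, and put
$$\kappa(G)=\min_\sigma\big(T(\sigma)+X(\sigma)\big).$$

Every sub-task must be executed, and a topological order has at most $\Delta N$ arcs. Hence $N\le\kappa(G)\le N+\Delta^2N^2$. A successful run determines a schedule: each listed string points to the earliest execution of that parent which issued it.

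Write $(i,j]$ for the executions $i+1,\dots,j$. An arc *enters* this interval if only its right end is inside, and *leaves* it if only its left end is inside. Algorithm 1 follows a schedule by splitting intervals in two.

> **Algorithm 1: Binary Divide-and-Conquer Solver** $\mathrm{Solve}(i,j)$
>
> **Prompt:** $i$, $j$ and the solutions on the arcs entering $(i,j]$.
>
> **Answer:** the solutions on the arcs leaving $(i,j]$, and the target's solution if its first execution lies in $(i,j]$.
>
> 1. If $j=i+1$, ask the solver for execution $j$ and return.
> 2. Let $k$ be the split point of $(i,j]$.
> 3. Call $\mathrm{Solve}(i,k)$, copying its inputs from the prompt.
> 4. Call $\mathrm{Solve}(k,j)$, copying its inputs from the prompt and the first answer.
> 5. Return the required solutions, copied from the two answers.

We write $\mathrm{DaC}(\sigma)$ for $\mathrm{Solve}(0,T)$ with the split points supplied by Lemma 4.3 below. It always succeeds, and its prices do not depend on the solver's replies.

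## 4 Main Theoretic Results

We first compare Algorithm 1 with all other strategies, which answers RQ1. We then compare it with CoT, which answers RQ2.

### 4.1 Divide-and-Conquer vs. All Recursive Strategies

**Theorem 4.1.** *There are constants $c,C>0$ such that the following hold for every task $G$ and every $b\ge C\log N$.*

*(a) For some schedule $\sigma$, the strategy $\mathrm{DaC}(\sigma)$ has cost at most $Cb^2\kappa(G)$.*

*(b) For every strategy, the probability of succeeding with cost at most $cb^2\kappa(G)$ is at most $2^{-b/4}$.*

Long contexts are also undesirable because they cause errors, and errors may grow faster than linearly with the window. The next theorem compares the costs at every context length.

**Theorem 4.2.** *There is a constant $C$ such that, for every task, every $b\ge C\log N$ and every strategy, the following holds with probability at least $1-2^{-b/4}$. If the run $\pi$ succeeds with cost at most $2^{b/100}$, then its schedule $\sigma$ satisfies*
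$$A_{\ge C\ell}\big(\mathrm{DaC}(\sigma)\big)\le C\,A_{\ge\ell}(\pi)\qquad\text{for all }\ell>0 .$$
*In that case the longest context of $\mathrm{DaC}(\sigma)$ is at most $C$ times that of $\pi$. For every $\alpha\ge1$, its sum of $\alpha$-th powers of prices is at most $C^\alpha$ times that of $\pi$.*

Both theorems use a drawing of the schedule. Put $D=2\Delta+1$, so that at most $D$ arcs have an end at any one execution. Place points $g_0,\dots,g_T$, called *gaps*, in order on a circle. Give each arc end at execution $t$ its own point between $g_{t-1}$ and $g_t$. Draw the arcs as chords, with no three concurrent. We fix one such drawing for each schedule.

The chords cut the disc into *cells*. For cells or gaps $x,y$, let $d(x,y)$ be the number of chords separating them. Thus $d(g_i,g_j)$ counts the arcs that enter or leave $(i,j]$. The *depth* of $x$ is $\delta(x)=\min_i d(x,g_i)$. The depth of an intersection of two chords is the least depth of its four cells.

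Let $Y_s$ count the intersections of depth at least $s$. Two chords intersect only if their arcs cross or share an execution, so
$$Y_s\le X+D^2T. \tag{1}$$

**Lemma 4.3.** *For $T\ge2$, there are a triangulation of the polygon $g_0\cdots g_T$ and numbers $r_0,\dots,r_T\ge0$ such that:*

*(i) every side or diagonal $g_ig_j$ of the triangulation has $d(g_i,g_j)\le8\min(r_i,r_j)+3D$;*

*(ii) $\sum_{i:\,r_i\ge s}r_i^2\le1152\,Y_{s/2}$ for every $s\ge12D$.*

The split point of $(i,j]$ is the index $k$ with $i<k<j$ for which $g_ig_kg_j$ is a triangle.

**Proof Sketch:** Complete proofs are in Appendices A.2–A.5. A cell of large depth $s$ has $\Omega(s^2)$ intersections nearby, enough to pay for one context holding $O(s)$ solutions. We choose a net of cells whose spacing is proportional to depth, and route all large cuts through the gaps nearest to these cells. Each intersection is charged only once. This gives Lemma 4.3 and the upper bounds.

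For the lower bounds, a compression argument shows that $w$ tokens can pass only $O(w/b)$ solutions into or out of a stretch of the run. We divide the life of each context into epochs, where an epoch of size $L$ accounts for cost $\Omega(L^2)$. The epochs give convex polygons that cover all crossings. Each polygon meets $O(L/b)$ chords, so it contains $O(L^2/b^2)$ intersections.

This answers **RQ1**:

*In the black-box model, the least attention cost is $\Theta(b^2\kappa(G))$. Adaptive control, erasure and encoding together improve on a fixed binary recursion by at most a constant factor.*

### 4.2 DaC vs. CoT

A successful CoT run holds $N$ solutions in one context, so the optimal CoT cost is $\Theta(b^2N^2)$. By Theorem 4.1, recursion saves a factor of
$$\Theta\big(N^2/\kappa(G)\big).$$
Table 1 lists three tasks, which are analyzed in Section 5.

| Task | Longest dependency chain | $\kappa$ | Saving over CoT |
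|---|---|---|---|
| Forward and backward pass | $N$ | $N$ | $\Theta(N)$ |
| Dynamic programming table | $\Theta(\sqrt N)$ | $\Theta(N\log N)$ | $\Theta(N/\log N)$ |
| Expanding layers | $\Theta(\log N)$ | $\Theta(N^2)$ | $\Theta(1)$ |

*Table 1: Among these three tasks, the more parallel ones gain less from recursion.*

This answers **RQ2**:

*In the black-box model, parallel sub-tasks are neither necessary nor sufficient for recursion to save more than a constant factor over CoT.*

This is consistent with Proposition 4.4 of Zhang et al. (2024), which counts only the tokens that resolve the sub-tasks. In the last row of Table 1, the cost comes from supplying the sub-tasks with their inputs.

### 4.3 Advantages of DaC

For a family of tasks in our model, DaC saves a factor tending to infinity if and only if one condition holds.

- **Crossing condition:** *the tasks have schedules with $o(N^2)$ executions and $o(N^2)$ crossings.*

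The cost reaches its floor $\Theta(b^2N)$ if and only if both counts can be made $O(N)$. Any reasoning trace annotated with its dependencies is a schedule, so counting its steps and crossings gives a cost that recursion is guaranteed to achieve.

## 5 Case Studies

### 5.1 Case 1: Forward and Backward Pass

Take the chain $u_1\to\dots\to u_n\to v_n\to\dots\to v_1$ and add the edges $u_i\to v_i$ for $i<n$. This is the pattern of elimination followed by back-substitution. No two sub-tasks are independent. In the topological order, every arc either joins consecutive executions or is one of the nested arcs $(u_{i+1},v_i)$. Hence $X=0$ and $\kappa=N$.

### 5.2 Case 2: Dynamic Programming Table

In the $n\times n$ table, sub-task $(i,j)$ has parents $(i-1,j)$ and $(i,j-1)$ when these exist. The target is $(n,n)$.

**Theorem 5.1.** *For $n$ a power of two, the table has $\kappa=\Theta(n^2\log n)$.*

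The upper bound splits the table into four quadrants, which is also the split that Zhang et al. (2024) use for multiplication. The lower bound shows that no other order and no recomputation improves on it by more than a constant factor.

### 5.3 Case 3: Expanding Layers

The last task starts from a few facts and derives layers of doubling size. Each conclusion uses a bounded number of scattered conclusions from the preceding layer. A binary tree merges the final layer. All sub-tasks within a layer are parallel.

**Theorem 5.2.** *For $\Delta=121$, there are arbitrarily large tasks of depth $O(\log N)$ with $\kappa=\Theta(N^2)$.*

Both theorems are proved in Appendix A.6.

## 6 Conclusions

We determined the optimal attention cost of recursive prompting, up to constant factors, for every bounded in-degree task with a black-box sampling solver. The cost counts the steps and the crossing dependencies of the best schedule, and a binary recursion attains it. Nested dependencies are cheap even when they are fully sequential. Crossing dependencies can remove the whole asymptotic advantage over CoT even when the task is highly parallel.

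## References

- J. Alwen and V. Serbinenko. 2015. High parallel complexity graphs and memory-hard functions. *STOC*.
- A. Anchan and N. Sen. 2026. Attention tax, handoff tax: A stylised model of when multi-agent LLM systems help. arXiv:2610.06069.
- S. Bhatt and F. T. Leighton. 1984. A framework for solving VLSI graph layout problems. *JCSS* 28.
- C. Dwork, M. Naor and H. Wee. 2005. Pebbling and proofs of work. *CRYPTO*.
- G. Feng et al. 2023. Towards revealing the mystery behind chain of thought: A theoretical perspective. *NeurIPS*.
- O. Firman, G. Gutowski, M. Kryven, Y. Okada and A. Wolff. 2024. Bounding the treewidth of outer $k$-planar graphs via triangulations. arXiv:2408.04264.
- R. Hickingbotham, F. Illingworth, B. Mohar and D. R. Wood. 2022. Treewidth, circle graphs and circular drawings. arXiv:2212.11436.
- J.-W. Hong and H. T. Kung. 1981. I/O complexity: The red-blue pebble game. *STOC*.
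- T. Khot et al. 2023. Decomposed prompting: A modular approach for solving complex tasks. *ICLR*.
- T. Lengauer and R. E. Tarjan. 1982. Asymptotically tight bounds on time-space trade-offs in a pebble game. *JACM* 29.
- W. Merrill and A. Sabharwal. 2024. The expressive power of transformers with chain of thought. *ICLR*.
- S. R. Motwani et al. 2026. LongCoT: Benchmarking long-horizon chain-of-thought reasoning. arXiv:2604.14140.
- N. Pippenger. 1981. Pebbling with an auxiliary pushdown. *JCSS* 23.
- M. Rizvi-Martel, S. Bhattamishra, N. Rathi, G. Rabusseau and M. Hahn. 2025. Benefits and limitations of communication in multi-agent reasoning. arXiv:2510.13903.
- F. Shahrokhi, O. Sýkora, L. A. Székely and I. Vrťo. 2004. The gap between crossing numbers and convex crossing numbers. In *Towards a Theory of Geometric Graphs*, AMS.
- K. Tomlinson, T. Schnabel, A. Swaminathan and J. Neville. 2026. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. arXiv:2602.02909.
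- J. Wei et al. 2022. Chain-of-thought prompting elicits reasoning in large language models. *NeurIPS*.
- E. Welzl. 1992. On spanning trees with low crossing numbers. In *Data Structures and Efficient Algorithms*, LNCS 594.
- Z. Xu et al. 2025. When does divide and conquer work for long context LLM? A noise decomposition framework. arXiv:2506.16411.
- C. Yang, N. Srebro, D. McAllester and Z. Li. 2025. PENCIL: Long thoughts with short memory. *ICML*.
- C. Yang, N. Srebro and Z. Li. 2026. Recursive models for long-horizon reasoning. arXiv:2603.02112.
- Y. Zhang, L. Du, D. Cao, Q. Fu and Y. Liu. 2024. An examination on the effectiveness of divide-and-conquer prompting in large language models. arXiv:2402.05359.
- Z. Zhao et al. 2026. Harnessing LLMs as agents: What does it cost? arXiv:2610.02488.

## A Appendix

### A.1 Discussions and Limitations

**Black-box sub-tasks.** The lower bounds concern a given dependency graph. A concrete problem may admit another algorithm with a better graph. We report no experiments.

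**Fresh solutions.** Freshness lets us tell which execution a listed string came from. Suppose instead that the solver always issues the same random string for a given sub-task. The upper bounds are unchanged. The lower bounds still apply to strategies that never repeat a sub-task, and to strategies that only copy solutions without inspecting them, since neither kind can tell the two solvers apart. We do not settle the case in which a strategy combines recomputation with encoding against such a solver.

**The form of recursion.** The second sub-call in Algorithm 1 may use the answer of the first. Our lower bounds cover DaC restricted to parallel sub-calls, but our upper bound is not claimed for it. Shared random-access memory and sub-agents that can be resumed after returning lie outside the model.

**Planning.** The schedule and split points are built into the program that guides the recursion. We do not give an efficient algorithm for finding the best schedule.

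### A.2 Proof of Lemma 4.3

Two cells are *adjacent* if they share a piece of a chord. A generic segment between two cells crosses exactly the chords that separate them. Hence $d$ is the distance in the adjacency graph. We also have $|\delta(x)-\delta(y)|\le d(x,y)$, and a cell touching the circle has depth at most $D$.

**Step 1: a net.** Scan the cells in order of non-increasing depth. Add $x$ to a set $Q$ unless some $q$ already in $Q$ has $d(x,q)\le\delta(x)/2$. At the end, every cell $x$ is within $\delta(x)/2$ of $Q$.

If $q'$ was added before $q$, then $2d(q,q')>\delta(q)$ and $d(q,q')\ge\delta(q')-\delta(q)$. Adding these gives
$$d(q,q')>\delta(q')/3\ge\big(\delta(q)+\delta(q')\big)/6 .$$
So the balls $B_q=\{x:d(x,q)\le\delta(q)/6\}$, for $q\in Q$, are pairwise disjoint.

**Step 2: deep balls contain many intersections.** Let $q\in Q$ have $\delta(q)\ge12D$, and put $h=\lfloor\delta(q)/12\rfloor\ge\delta(q)/24$. A shortest path from $q$ to a cell of depth $0$ crosses $\delta(q)$ distinct chords.

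For each of the first $h$ of these chords, start in the cell just before it and walk along it, staying on the same side. Passing an intersection moves us to an adjacent cell. Until we have passed $h$ intersections, we are within $2h-2$ of $q$. Our depth is then at least $5\delta(q)/6>D$, so we have not reached the circle.

Each of the $h$ chords therefore carries $h$ intersections whose four cells are within $2h$ of $q$, and hence in $B_q$. An intersection lies on two chords. So at least $h^2/2\ge\delta(q)^2/1152$ intersections have all their cells in $B_q$, and each has depth at least $5\delta(q)/6$. Since the balls are disjoint,
$$\sum_{q\in Q:\ \delta(q)\ge s}\delta(q)^2\le1152\,Y_{s/2}\qquad(s\ge12D). \tag{2}$$

**Step 3: a forest.** Let $H$ be the plane graph whose vertices are the cells and the gaps. Its edges join adjacent cells, join each gap to the cell containing it, and form the cycle $g_0\cdots g_Tg_0$ outside the disc. Each inner face of $H$ surrounds either one intersection or the part of the circle between two consecutive gaps. So vertices $x,y$ on a common inner face have $d(x,y)\le D$.

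Give each cell of positive depth an adjacent parent of depth one less. Give each cell of depth $0$ a gap in that cell as its parent. Let $W$ be the forest consisting of all gaps and the parent paths that start in $Q$. Let $r_i$ be the largest depth of a cell of $Q$ whose path ends at $g_i$, or $0$ if there is none. Then (2) gives (ii).

Extend $W$ to a spanning forest of $H$ by breadth-first search from the cells of $W$ in the adjacency graph. Each tree contains exactly one gap. Let $g_{\rho(x)}$ be the gap in the tree of $x$. We claim that
$$d(x,g_{\rho(x)})\le2\delta(x)\qquad\text{and}\qquad\delta(x)\le2r_{\rho(x)} . \tag{3}$$

This is trivial for gaps. For a cell $x$, let $x'$ be the first cell of $W$ on its path to the gap. Since $Q\subseteq W$, we have $d(x,x')\le\delta(x)/2$, and so $\delta(x)/2\le\delta(x')\le3\delta(x)/2$. The remaining path crosses $\delta(x')$ chords, which gives the first inequality. Also $x'$ lies on the path of some $q\in Q$, so $r_{\rho(x)}\ge\delta(q)\ge\delta(x')$. This gives the second.

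**Step 4: contraction.** Contract each tree to its gap. The result is a plane multigraph with all vertices on the outer cycle. The vertices of each inner face are the images of the vertices of an inner face of $H$.

A loop or a pair of parallel edges encloses no vertex. We can therefore delete loops and duplicate edges, innermost first, without changing the vertex sets of the remaining faces. This leaves a dissection of the polygon. Triangulate its faces arbitrarily.

Every side or diagonal now has the form $g_{\rho(x)}g_{\rho(y)}$ with $x,y$ on a common inner face of $H$. By (3) and $|\delta(x)-\delta(y)|\le D$,
$$
\begin{aligned}
d(g_{\rho(x)},g_{\rho(y)})&\le2\delta(x)+D+2\delta(y)\\
&\le4\min(\delta(x),\delta(y))+3D\\
&\le8\min(r_{\rho(x)},r_{\rho(y)})+3D .
\end{aligned}
$$
This proves (i). ∎

### A.3 The Cost of Algorithm 1

The triangulation defines a binary *recursion tree*. Its root is $(0,T]$, its leaves are the executions, and each $k\in\{1,\dots,T-1\}$ is the split point of exactly one node. For $T=1$ the tree is a single leaf.

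The *load* of a node $I=(i,j]$, and of the edge above it, is $\lambda(I)=d(g_i,g_j)$. The root has load $0$. If $I$ splits at $k$, then each child has load at most $8r_k+3D$, and $\lambda(I)$ is at most the sum of these two loads. Lemma 4.3(ii) with $s=12D$, together with (1), gives
$$\sum_I\lambda(I)^2\le2\sum_k(8r_k+3D)^2=O(T+X). \tag{4}$$

Algorithm 1 always has the solutions it must copy:

- An arc entering $(i,k]$ enters $(i,j]$.
- An arc entering $(k,j]$ enters $(i,j]$ or leaves $(i,k]$.
- An arc leaving $(i,j]$ leaves one of the two children.
- At a leaf, the entering arcs carry the prerequisites. Each leaving arc carries a prerequisite or the new solution.

Solutions are listed in a fixed order, and prompts and answers end with delimiters. The next move is therefore a function of the top context.

Assume $\log T$ and $\log N$ are $O(b)$, as they are in both theorems. Then $O(b)$ tokens enter the context of a leaf, and $O(b(r_k+1))$ tokens enter the context that splits at $k$. A context that receives $L$ tokens costs at most $L^2$. Separate the split points with $r_k<s$ from those with $r_k\ge s$, and apply Lemma 4.3(ii). For a constant $C_1$ and all $s\ge12D$, we get
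$$A(\mathrm{DaC}(\sigma))\le C_1b^2\big(s^2T+Y_{s/2}\big),\qquad A_{\ge C_1bs}(\mathrm{DaC}(\sigma))\le C_1b^2\,Y_{s/2}. \tag{5}$$

### A.4 The Cost of an Arbitrary Strategy

Call a run *bounded* if it succeeds with cost at most $2^{b/100}$. Each write, ask or call inserts a token. Each erase deletes a token, and there is one more return than there are calls. So a bounded run has at most $3\cdot2^{b/100}+1$ moves. Put $M=\lfloor2^{b/50}\rfloor$. As $b$ exceeds a large constant, $M$ bounds both the number of moves and all context lengths.

A *frame* is one context, followed from its creation to its return. Its *moments* are the times at which it is on top. A *stretch* is one of the following.

- The part of the run between two moments of one frame. Its *input* and *output* are the contents of the frame at those moments.
- The whole life of a frame other than the bottom one. Its input is the prompt and its output is the answer.

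In both cases, the moves of the stretch are determined by its input, the coins and the solver's replies. The stack after the stretch is determined by the stack before it and its output.

**Lemma A.1.** *Let $\gamma=8\log|\Sigma|$. With probability at least $1-2^{-b/4}$ the following holds. If the run is bounded, then for every stretch with input length $w$ and output length $w'$, at most $\gamma(w+w')/b$ arcs enter or leave it.*

*Proof.* Fix the coins, indexed by move number. Let $Z_1,\dots,Z_M$ be independent uniform $b$-bit strings, where move $t$ issues $Z_t$ if it is a valid query.

An execution is *imported* by a stretch if it precedes the stretch and is pointed to from inside. It is *exported* if it lies inside and is pointed to from after the stretch.

Fix the kind of stretch, its two end times, a length $w$ and an integer $k\ge1$. Consider the arrays $Z$ that give a bounded run in which this stretch exists, has input length $w$, and has exactly $k$ imports. Describe such an array by:

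1. the input of the stretch;
2. for each import, the move that issued it, the first move of the stretch that points to it, and its position in that query;
3. the other $M-k$ entries of $Z$.

To decode, replay the stretch while keeping a record of pairs (sub-task, solution). At each query, first read off and record the imports that item 2 places there. Declare the query valid exactly when it is well formed and all its strings are recorded for the right parents. If it is valid, reply with the entry from item 3 and record that entry.

This rule is correct. Recorded solutions have really been issued. Conversely, each string in a valid query points either to an earlier execution of the stretch or to an import that has been read off by then. So the replay is faithful and recovers $Z$.

The event therefore has probability at most
$$|\Sigma|^w(\Delta M^2)^k\,2^{-bk}.$$
Since $\Delta M^2\le2^{b/4}$, this is at most $2^{-bk/2}$ whenever $k\ge4w\log|\Sigma|/b$.

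The same bound holds for exports, with $w'$ in place of $w$. Here item 1 is the output, and item 2 gives the first use of each export after the stretch. The decoder replays the run up to the stretch, builds the stack after the stretch from the output, and replays the remainder. Each string in a later valid query points to a replayed execution or to an export, so the same validity rule is correct.

A union bound over all choices gives failure probability at most $4(M+1)^3\sum_{k\ge1}2^{-bk/2}\le2^{-b/4}$. Outside this event, every stretch has at most $\gamma w/(2b)$ imports and at most $\gamma w'/(2b)$ exports.

Finally, the arcs of one solution form a path that moves forward in time. An import thus contributes at most two entering or leaving arcs, an export contributes one, and other solutions contribute none. ∎

**Lemma A.2.** *There is a constant $C_2$ such that every bounded run $\pi$ satisfying the conclusion of Lemma A.1 has*
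$$b^2T\le4A_{\ge b/2}(\pi),\qquad b^2X\le C_2A(\pi),\qquad b^2Y_s\le C_2A_{\ge bs/C_2}(\pi)\quad(s>D).$$

*Proof.* An execution inserts $b$ tokens with distinct prices, and at least $b/2$ of these prices are at least $b/2$. This gives the first inequality.

**Step 1: epochs.** An *operation* on a frame inserts or deletes one token. Its *weight* is the larger of the lengths before and after. We regard a frame as empty before it receives its prompt and after it returns. It then has equally many insertions and deletions of each weight. Over the whole run, the operations of weight at least $\ell$ have total weight $2A_{\ge\ell}(\pi)$.

A *step* of a frame is a write, an erase, an ask, a complete sub-call, or the final return. A sub-call deletes the prompt and inserts the answer. The return deletes everything. So each step is a block of deletions followed by a block of insertions, either of which may be empty.

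Divide the steps of each frame into consecutive *epochs*. An epoch that starts at length $w$ takes the fewest steps, at least one, that contain $V\ge w/2$ operations. This is possible because the $w$ tokens are eventually deleted. The *size* of the epoch is $L=w+V$. It bounds the length of the frame throughout the epoch.

We claim that the epoch has at least $L/8$ operations of weight at least $L/8$. If its last step has $a$ operations, then $L\le3w/2+a$. So one of two cases holds.

- If $w\ge L/3$, the first $\lceil w/2\rceil$ operations each have weight at least $w/2$.
- If $a\ge L/2$, one block of the last step has at least $L/4$ operations. Their weights are distinct positive integers, so at least half of them are at least $L/8$.

This proves the claim. Summing over epochs $E$,
$$\sum_{E:\ L_E\ge\ell}L_E^2\le128\,A_{\ge\ell/8}(\pi). \tag{6}$$

**Step 2: a cover by polygons.** Place a moment at $g_t$ if exactly $t$ executions precede it. The convex hulls of the moments of the frames cover the polygon $g_0\cdots g_T$. To see this, consider a frame that runs from $g_i$ to $g_j$. The polygon $g_i\cdots g_j$ is the union of the hull of its moments and the corresponding polygons of its sub-calls. Induction gives the claim. Degenerate polygons are allowed throughout.

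In each frame, choose a moment $z$ at which the context is shortest. Assign to each epoch the hull of $z$ and the moments at which its steps begin or end. Also take the triangle formed by $z$ and the first and last moments of the frame. Assign it to the first or the last epoch, whichever has larger size. These polygons contain all triangles of the fan from $z$, so they cover the hull of the frame. Each epoch receives at most two polygons.

**Step 3: each polygon meets few chords.** A chord that meets the hull of a set of gaps separates two of them. For the hull assigned to an epoch, it must separate $z$ from the epoch's first moment, or separate the two ends of one step.

By Lemma A.1 and the choice of $z$, at most $2\gamma w/b$ chords do the former. A sub-call with $a$ operations accounts for at most $\gamma a/b$ chords, again by Lemma A.1. A valid query has $b$ operations and accounts for at most $D$ chords. Other steps account for none. The total is at most $(2\gamma+D)L/b$.

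A chord meeting the extra triangle separates $z$ from the first or last moment of the frame. There are at most $4\gamma L/b$ such chords. With $\beta=4\gamma+D$, every polygon of an epoch therefore meets at most $\beta L/b$ chords.

Such a polygon contains at most $(\beta L/b)^2/2$ intersections. Each has depth at most $\beta L/b$, since the segment from it to a corner stays inside the polygon.

**Step 4: summation.** An intersection outside the polygon $g_0\cdots g_T$ lies in the part of the disc cut off by some side $g_{t-1}g_t$. Only chords with an end at execution $t$ meet that part. So the intersection has depth at most $D$ and does not come from a crossing pair.

Every intersection counted by $X$, or by $Y_s$ with $s>D$, thus lies in a polygon of some epoch. Therefore
$$b^2X\le\beta^2\sum_EL_E^2,\qquad b^2Y_s\le\beta^2\sum_{E:\ L_E\ge bs/\beta}L_E^2 .$$
By (6), the lemma holds with $C_2=128\beta^2$. ∎

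### A.5 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* For (a), take an optimal schedule and apply (5) with $s=12D$, followed by (1).

For (b), put $c=1/(C_2+5)$. If $C$ is large, then $b\ge C\log N$ implies
$$cb^2\kappa(G)\le b^2(N+\Delta^2N^2)\le2^{b/100}.$$
A run that succeeds within the stated cost is therefore bounded. Outside the exceptional event of Lemma A.1, Lemma A.2 would give
$$b^2\kappa(G)\le b^2(T+X)\le(C_2+4)A(\pi)<b^2\kappa(G),$$
which is impossible. ∎

*Proof of Theorem 4.2.* Work outside the exceptional event of Lemma A.1, and put $C_3=\max(24D,2C_2)$.

If $\ell\ge b/2$, take $s=C_3\ell/b\ge12D$. By (5) and Lemma A.2,
$$A_{\ge C_1C_3\ell}(\mathrm{DaC}(\sigma))\le C_1b^2Y_{s/2}\le C_1C_2A_{\ge\ell}(\pi).$$

If $\ell<b/2$, take $s=C_3/2$. The first bound in (5) and Lemma A.2 show that the entire cost of $\mathrm{DaC}(\sigma)$ is $O(A_{\ge b/2}(\pi))$, and hence $O(A_{\ge\ell}(\pi))$.

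For the longest context, let $\ell$ decrease to the largest price in $\pi$. For $\alpha=1$, let $\ell$ tend to $0$. For $\alpha>1$, the sum of the $\alpha$-th powers of the prices equals $\int_0^\infty(\alpha-1)\ell^{\alpha-2}A_{\ge\ell}\,d\ell$. Substituting $C\ell$ for $\ell$ gives the factor $C^\alpha$. ∎

### A.6 Proofs of Theorems 5.1 and 5.2

Fix a schedule and its recursion tree. By (4), a lower bound on either $T$ or $\sum_I\lambda(I)^2$ gives a lower bound of the same order on $T+X$.

A *part* is a connected set of tree nodes. Its *boundary edges* are the tree edges with exactly one end in it, and its *boundary* is their total load. An execution is *cut* by a part if some execution points to it and exactly one of the two lies in the part. We use three facts.

**(F1)** *A part cuts at most as many executions as its boundary.* Each cut execution has an arc of its own with exactly one end in the part. That arc contributes to the load of a boundary edge.

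**(F2)** *Any $K\ge1$ disjoint parts can be enlarged to a partition of the tree into $K$ parts, and more than $K/2$ of these have at most three boundary edges.* Attach the remaining nodes one at a time to adjacent parts. The partition has $K-1$ edges between parts, so fewer than $K/2$ parts meet four or more of them.

**(F3)** *For an integer $a\ge1$, a part with $m$ marked executions contains $\lfloor m/(2a)\rfloor$ disjoint parts with at least $a$ marks each.* Repeatedly remove a lowest subtree of what remains that has at least $a$ marks. Since the tree is binary, it has at most $2a$ marks.

*Proof of Theorem 5.1.*

**Upper bound.** Execute the four quadrants recursively in row order. A block of side $m$ is then an interval of the schedule. The two ends of an arc differ by at most one in each coordinate, so $O(m)$ arcs enter or leave the block.

For an arc $e$, let $B_e$ be the smallest block containing both its ends. If $e$ and $f$ cross, then $B_e$ and $B_f$ overlap, so we may assume $B_e\subseteq B_f$. The arc $f$ has an end in $B_e$. Hence each of $e$ and $f$ enters or leaves a quadrant of $B_e$. A block of side $m$ thus accounts for $O(m^2)$ crossings. Summing over the $\log n$ levels gives $X=O(n^2\log n)$.

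**Lower bound.** Let $n$ be large, and assume $T\le n^2\log n$, since otherwise we are done. From an execution of the target, follow pointers along the last row. From the execution of $(n,j)$ so reached, for each $j>n/2$, follow pointers along column $j$. Mark the executions on these disjoint column paths. There are at least $n^2/2$ marks.

Fix an integer $1\le t\le\sqrt n$. By (F3) and (F2), the tree has a partition into $K=\lfloor n^2/(48t^2)\rfloor$ parts with at least $12t^2$ marks each. Call a part *light* if it has at most three boundary edges, each of load at most $t$. By (F1), a light part cuts at most $3t$ executions.

A light part contains $4t$ marks of one column. This is clear if it contains a whole column path. Otherwise every column path that meets it contains a cut execution, so at most $3t$ column paths meet it.

From these $4t$ marks, follow pointers along their rows to the first column. The resulting paths are disjoint, and each has more than $n/2$ executions. At most $3t$ of them leave the part. So a light part contains at least $tn/2$ executions.

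It follows that there are at most $2T/(tn)\le K/4$ light parts. By (F2), more than $K/4$ parts have a boundary edge of load above $t$. Hence at least $K/8=\Omega(n^2/t^2)$ edges have load above $t$. Therefore
$$\sum_I\lambda(I)^2\ge\sum_{1\le t\le\sqrt n}2t\cdot\#\{I:\lambda(I)>t\}=\Omega(n^2\log n).\qquad∎$$

*Proof of Theorem 5.2.*

**Construction.** Fix $h\ge1$ and put $a_i=2^{h-i}$. Take layers $V_0,\dots,V_h$ with $|V_i|=80a_i$. For $i<h$, let each sub-task of $V_i$ choose 121 parents in $V_{i+1}$, independently and uniformly, ignoring repetitions.

A set of $20a_i$ sub-tasks is half of $V_{i+1}$. The probability that some $a_i$ sub-tasks of $V_i$ have all their parents in such a set is at most
$$2^{80a_i}\cdot2^{40a_i}\cdot2^{-121a_i}<1 .$$
So we can fix the parents, layer by layer, so that any $a_i$ sub-tasks of $V_i$ have more than $20a_i$ parents.

Merge $V_0$ into the target by a balanced binary tree, and discard the sub-tasks that have no path to the target. The task has $N=\Theta(2^h)$ and depth $\Theta(h)$. Every task has $\kappa=O(N^2)$, so only the lower bound remains.

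**Lower bound.** If $\sum_I\lambda(I)^2>4^h/8$, we are done by (4). Otherwise we prove the following by induction on $i\le h$:

> The recursion tree has a partition into $4^i$ parts, each containing executions of at least $a_i$ distinct sub-tasks of $V_i$.

For $i=0$, take the whole tree, since all of $V_0$ must be executed.

Suppose the statement holds for some $i<h$. At most $4^h/(8a_i^2)=4^i/8$ edges have load above $a_i$, and they are boundary edges of at most $4^i/4$ parts. By (F2), more than $4^i/4$ parts have boundary at most $3a_i$.

In such a part, the executions from $V_i$ point to executions of more than $20a_i$ distinct sub-tasks of $V_{i+1}$. By (F1), at most $3a_i$ of the executions pointed to lie outside the part. So the part contains executions of at least $17a_i=34a_{i+1}$ distinct sub-tasks of $V_{i+1}$.

Mark one execution of each. By (F3), the part contains 17 disjoint parts with at least $a_{i+1}$ marks each. In total we obtain more than $17\cdot4^i/4\ge4^{i+1}$ disjoint parts. Keep $4^{i+1}$ of them and enlarge them to a partition by (F2). This completes the induction.

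At $i=h$ there are $4^h$ disjoint parts, each containing an execution. Hence $T\ge4^h=\Omega(N^2)$. ∎
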